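# Locally regular and efficient tests when the nuisance tangent set is not linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the power of locally regular tests in semiparametric models where the efficient information may be singular and the local perturbations of the nuisance parameter form an arbitrary cone. The power bounds of Lee (2024) require this cone to be a linear space. I show that the efficient C(α) test keeps its two-sided and maximin optimality among locally regular tests under a second order spanning condition. The condition holds for every convex cone, and for sparse, low rank and threshold specifications with at least two components. For a scalar parameter and a cone in a finite dimensional space it is also necessary: when it fails, the efficient C(α) test is beaten by another locally regular test, at every significance level.

## 1 Introduction

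The usual case for a C(α) test has two parts. Its local asymptotic power does not depend on how the nuisance parameter is perturbed and, if it is built from the efficient score, this robustness costs no power. Lee (2024) develops both parts for locally asymptotically normal (LAN) models whose efficient information matrix may be singular. The first part, local regularity, places no restriction on the set $B$ of local nuisance perturbations. The second part (his Theorems 2–4) requires $B$ to be a linear space, and he notes in his Section S2.1 that this typically excludes shape constraints. It also excludes sparsity, rank restrictions and unidentified components of the nuisance parameter, each of which can make $B$ a non-convex cone.

Linearity matters because power bounds are proved by passing to a least favourable submodel. If $B$ is not convex, the model need not contain such a submodel, even approximately. The maximin bound can then be false for general level $\alpha$ tests (Remark 2). The question that remains is whether the efficient C(α) test is optimal among *locally regular* tests.

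In this paper, I show that the answer is governed by a second order property of the cone, Condition Q below. Under this condition the two-sided and maximin bounds hold for all locally regular tests, and the efficient C(α) test attains them (Theorem 1). The nuisance parameter may have any dimension and the efficient information any positive rank. In place of a least favourable submodel, the proof uses an elliptic differential inequality satisfied by the power function of every locally regular test.

Condition Q cannot be weakened. If the efficient information has rank one and the cone spans a finite dimensional space, the condition is also necessary, with no further assumption on the cone (Theorem 2). The resulting dividing line is easy to describe in a linear regression in which at most $k$ controls have non-zero coefficients. If $k\ge2$, the test which partials out all the controls is optimal among locally regular tests. If $k=1$, it is optimal at zero control coefficients only when the regressor of interest loads on at most one control.

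Three literatures are closely related. The first concerns the optimality of score tests with linear tangent spaces (Wald, 1943; Neyman, 1959; Choi, Hall and Schick, 1996; Lee, 2024). The second concerns estimation with non-linear tangent cones. There the covariance bound for regular estimators holds for any cone, whilst the standard convolution theorem assumes convexity (van der Vaart, 1989; 1998, Theorem 25.20). Proposition 1 below is a testing counterpart of that first order argument, in the spirit of the spread inequality of Klaassen (1989). Theorem 2 shows that first order arguments cannot deliver two-sided bounds.

The third literature studies tests at boundaries and singularities. It provides limit distributions and valid procedures (Drton, 2009; Andrews and Cheng, 2012; Ketz, 2018; Shedden and Ekvall, 2026), numerical assessments of optimality (Elliott, Müller and Watson, 2015; Ketz, McCloskey and Scherer, 2025), and results on admissibility and on similar tests (Fry, 2026; Bei and Navjeevan, 2026). To my knowledge, neither Theorem 1 nor Theorem 2 has a counterpart in these works.

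## 2 Locally regular testing on a cone

### 2.1 The local setup

The problem is to test $\mathrm H_0:\theta=\theta_0$, where $\theta\in\mathbb R^d$, at a level $\alpha\in(0,1)$ in the presence of a nuisance parameter $\eta$. Fix a parameter value satisfying $\mathrm H_0$ and let $P_n$ be the corresponding law of the data. Its local perturbations are $P_{n,h}$ for $h=(\tau,b)\in H:=\mathbb R^d\times B$, with $P_{n,0}=P_n$. Those with $\tau=0$ satisfy the null.

Throughout, $B$ is a *cone*: a non-empty subset of a linear space such that $sb\in B$ whenever $b\in B$ and $s\ge0$. It need not be convex or closed.

**Assumption 1 (LAN).** *There are linear maps $\Delta_n:\operatorname{lin}H\to L_2^0(P_n)$ such that*
$$L_n(h):=\log\frac{dP_{n,h}}{dP_n}=\Delta_nh-\tfrac12\|\Delta_nh\|^2+o_{P_n}(1),\qquad h\in H .$$
*For each $h\in\operatorname{lin}H$, $\|\Delta_nh\|$ has a finite limit $\|h\|$ and $\Delta_nh\rightsquigarrow\mathcal N(0,\|h\|^2)$ under $P_n$.*

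For linear $B$ this is implied by Assumption 1 of Lee (2024). In i.i.d. models the convergence on $\operatorname{lin}H$ is given by the central limit theorem.

**Example 1 (Regression with constrained controls).** The data are $n$ i.i.d. copies of $(\mathsf Y,\mathsf X,\mathsf Z)$, where
$$\mathsf Y=\mathsf X^\top\theta+\eta(\mathsf Z)+\epsilon .$$
Here $\epsilon\sim\mathcal N(0,1)$ is independent of $(\mathsf X,\mathsf Z)$, $\mathbb E|\mathsf X|^2<\infty$, and $\eta$ belongs to a cone $\mathscr F$ of square integrable functions. At $\eta=0$ take $B=\mathscr F$ and the perturbations $(\theta_0+\tau/\sqrt n,\ b/\sqrt n)$. Assumption 1 holds with $\Delta_nh=n^{-1/2}\sum_i\epsilon_i(\mathsf X_i^\top\tau+b(\mathsf Z_i))$.

### 2.2 The limit experiment

Let $\mathbb H$ be the Hilbert space obtained from $(\operatorname{lin}H,\|\cdot\|)$ by identifying points at distance zero and completing. Write $[h]=[\tau,b]$ for the image of $h$. Let $\mathcal T$ be the closed linear span of $\{[0,b]:b\in B\}$, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\mathcal T$ and $\mathcal T^\perp$. Define $\tilde\ell_1,\dots,\tilde\ell_d$ by $\Pi^\perp[\tau,0]=\sum_i\tau_i\tilde\ell_i$. Their Gram matrix $\tilde{\mathcal I}$ is the *efficient information matrix*. Put $r:=\operatorname{rank}\tilde{\mathcal I}$.

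Fix a $d\times r$ matrix $M$ with $MM^\top=\tilde{\mathcal I}^\dagger$, the Moore–Penrose inverse. Each $\tau$ is uniquely the sum of some $Mt$ and an element of $\ker\tilde{\mathcal I}$, and then $|t|^2=\tau^\top\tilde{\mathcal I}\tau$. For $t\in\mathbb R^r$ put
$$v(t):=[Mt,0],\qquad e(t):=\Pi^\perp v(t),\qquad w(t):=\Pi v(t)=\sum_{j=1}^r t_jw_j ,$$
and define the cone
$$C:=\{[\tau,b]:\tau\in\ker\tilde{\mathcal I},\ b\in B\}\subset\mathcal T .$$
The image of $H$ in $\mathbb H$ is $\{v(t)+x:t\in\mathbb R^r,\ x\in C\}$. When $r=1$, I write $w$ for $w_1$.

Let $\omega$ be a family of independent standard normal variables indexed by an orthonormal basis of $\mathbb H$. For $x\in\mathbb H$ with coordinates $x_j$, put
$$\Delta x:=\sum_jx_j\omega_j,\qquad \mathcal E(x):=\exp\left(\Delta x-\tfrac12\|x\|^2\right).$$
A *limit test* is a measurable function $\phi(\omega)$ with values in $[0,1]$. Its power at $x$ is $\mathbb E[\phi\,\mathcal E(x)]$. Define random vectors $Y$ and $S$ in $\mathbb R^r$ by
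$$t^\top Y=\Delta e(t),\qquad t^\top S=\Delta w(t).$$
Thus $Y\sim\mathcal N(0,I_r)$ is the standardised efficient score, and $S$ is the part of the score which the C(α) construction projects away.

The next two Lemmas link the finite sample and limit experiments by standard arguments (cf. van der Vaart, 1991). Say that a sequence $\xi_n\in L_2(P_n)$ *represents* $x\in\mathbb H$ if $\|\xi_n-\Delta_nh\|\to\|x-[h]\|$ for all $h\in\operatorname{lin}H$.

**Lemma 1.** *Under Assumption 1, every $x\in\mathbb H$ has a representing sequence. If $\xi_{n,i}$ represents $x_i$ for $i=1,\dots,k$, then under $P_{n,h}$ the vector $\xi_n$ is asymptotically normal with means $\langle x_i,[h]\rangle$ and covariances $\langle x_i,x_j\rangle$.*

**Lemma 2.** *Suppose Assumption 1 holds.*

*(i) If $\phi_n$ are tests and, along a subnet, $P_{n,h}\phi_n$ converges for every $h\in H$, then the limit is $\mathbb E[\phi\,\mathcal E([h])]$ for some limit test $\phi$.*

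*(ii) If a limit test $\phi$ is a function of finitely many $\Delta x_i$, there are tests $\phi_n$ with $P_{n,h}\phi_n\to\mathbb E[\phi\,\mathcal E([h])]$ for every $h\in H$.*

### 2.3 Local regularity

**Definition 1 (Lee, 2024).** *Tests $\phi_n$ are locally regular of level $\alpha$ if there is a function $\pi$ with $\pi(0)\le\alpha$ such that $P_{n,h}\phi_n\to\pi(\tau)$ for all $h=(\tau,b)\in H$.*

The first order consequences of this property hold on every cone. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Proposition 1.** *Suppose Assumption 1 holds and $\phi_n$ is locally regular of level $\alpha$. Then $\pi(\tau)=p(t)$ for a smooth function $p$ on $\mathbb R^r$, and $p(t)\le\Phi(\Phi^{-1}(\alpha)+|t|)$.*

I call $p$ the *power function* of $\phi_n$, and call $\phi_n$ *unbiased* if $p\ge\alpha$. If $r=0$, Proposition 1 shows that no locally regular test has power above $\alpha$. From now on $r\ge1$.

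### 2.4 The efficient C(α) test

Let $c_r$ be the $1-\alpha$ quantile of the $\chi^2_r$ distribution and define
$$p^\star(t):=\mathrm P\left(\chi^2_r(|t|^2)>c_r\right).$$
As in Lee (2024), I take suitable estimators as given.

**Assumption 2 (Consistent estimation).** *In $P_n$-probability, $\hat g_n-g_n\to0$, $\hat\Lambda_n\to\tilde{\mathcal I}^\dagger$ and $\hat r_n\to r$. Here $g_{n,i}$ represents $\tilde\ell_i$ for $i=1,\dots,d$, and $\hat r_n$ is integer valued.*

The efficient C(α) test is $\psi_n:=\mathbf 1\{\hat g_n^\top\hat\Lambda_n\hat g_n>c_{\hat r_n}\}$. The argument for Theorem 1 of Lee (2024) gives its power.

**Proposition 2.** *Under Assumptions 1 and 2, $\psi_n$ is locally regular of level $\alpha$ with power function $p^\star$.*

**Remark 1.** In i.i.d. models the normalised sum of the usual efficient scores is a valid choice of $g_n$. In general one cannot use the finite sample projection of the score for $\theta$ onto $\{\Delta_n(0,b):b\in B\}^\perp$, as is done in Theorem 4 of Lee (2024). Let $B=\ell_2$ and let $(X_1,X_2)\sim\mathcal N((\tau+b_n,\tau),I_2)$ under $P_{n,h}$. Since $b_n\to0$, we have $\tilde{\mathcal I}=2$. The finite sample projection is $X_2$, which carries information 1. Lemma 1 shows that a sequence $g_n$ as in Assumption 2 always exists; here it is $X_1+X_2$.

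## 3 Power optimality

### 3.1 A spanning condition

For $z\in\mathcal T$, let $\mathcal L_z$ be the closed linear span in $L_2$ of $\{\mathcal E(x-z):x\in C\}$. These are the likelihood ratios of the points of $C$ once the origin has been moved to $z$. Put
$$\delta(z):=\max\left\{\operatorname{dist}(\xi,\mathcal L_z):\ \xi\in\{1,S_1,\dots,S_r,|S|^2\}\right\}.$$

**Condition Q.** $\inf_{z\in\mathcal T}\delta(z)=0$.

The condition involves neither $\alpha$ nor the choice of $M$. It can often be checked by linear algebra.

**Proposition 3.** *Suppose Assumption 1 holds.*

*(i) If $\sum_jw_j\otimes w_j$ lies in the Hilbert–Schmidt closure of the linear span of $\{x\otimes x:x\in C\}$, then $\delta(0)=0$.*

*(ii) If some $A\subset C$ has dense linear span in $\mathcal T$ and satisfies $A+A\subset C$, then $\delta(0)=0$. This covers every convex $B$.*

*(iii) Suppose $r=1$, $\dim\mathcal T<\infty$ and $C$ is a finite union of convex cones. Then Condition Q holds if and only if every quadratic form which vanishes on $C$ also vanishes at $w$.*

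For curved cones it may be necessary to let $z$ diverge. Section 4 gives an example.

### 3.2 The power bounds

**Theorem 1.** *Suppose Assumption 1 and Condition Q hold. Let $\phi_n$ be locally regular of level $\alpha$, with power function $p$. Then $u(t):=e^{|t|^2/2}\,(p(t)-p^\star(t))$ satisfies*
$$\nabla^2u\le c_r\,u\qquad\text{on }\mathbb R^r,\tag{1}$$
*where $\nabla^2$ is the Laplacian. Moreover:*

*(i) For each $a>0$, the average of $p$ over the sphere $|t|^2=a$ is at most $\mathrm P(\chi_r^2(a)>c_r)$. In particular,*
$$\limsup_{n\to\infty}\ \inf\{P_{n,h}\phi_n:h\in H,\ \tau^\top\tilde{\mathcal I}\tau\ge a\}\le\inf_{|t|^2\ge a}p(t)\le\mathrm P(\chi_r^2(a)>c_r).\tag{2}$$

*(ii) If $r=1$ and $p'(0)=0$, as is the case if $\phi_n$ is unbiased, then $p\le p^\star$ everywhere.*

*(iii) If $\delta(0)=0$ and the average in (i) equals its bound for one $a>0$, then $p=p^\star$.*

By Proposition 2, the power function of $\psi_n$ attains these bounds. They are the bounds of Theorems 2 and 3 in Lee (2024), now without linearity, convexity or separability.

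**Remark 2.** Local regularity cannot be dropped from Theorem 1. Suppose $r=1$, $\dim\mathcal T=m<\infty$ and $\rho:=\operatorname{dist}(w,C-C)>0$. This is compatible with Condition Q: let $C$ consist of the vectors with at most two non-zero entries, and let $w$ have five. In the limit experiment, reject when the distance from the observation to $C$ exceeds $\sqrt{c_{m+1}}$. This test has level $\alpha$. Each $v(t)+x$ with $x\in C$ is at distance at least $|t|\sqrt{1+\rho^2}$ from $C$. The type II error is therefore at most $\exp(-(1+\rho^2)t^2/2+O(|t|))$, uniformly in $x$. In contrast, $1-p^\star(t)=\exp(-t^2/2+O(|t|))$.

For convex cones the restriction to locally regular tests is not needed. The following result is obtained by classical arguments. It extends Lee's two bounds with his classes of competing tests unchanged.

**Proposition 4.** *Suppose Assumption 1 holds, $B$ is convex, and $\limsup_nP_{n,h}\phi_n\le\alpha$ whenever $\tau=0$. Then the left hand side of (2) is at most $\mathrm P(\chi^2_r(a)>c_r)$. If also $d=1$ and $\liminf_nP_{n,h}\phi_n\ge\alpha$ whenever $\tau\ne0$, then $\limsup_nP_{n,h}\phi_n\le p^\star(t)$ for every $h\in H$.*

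### 3.3 Necessity of the spanning condition

**Theorem 2.** *Suppose Assumption 1 holds, $r=1$, $\dim\mathcal T<\infty$ and Condition Q fails. For every $\alpha\in(0,1)$ and $a>0$ there is an unbiased, locally regular sequence of level $\alpha$ tests whose power function satisfies*
$$p(t)>p^\star(t)\ \text{ for }0<t^2\le a\qquad\text{and}\qquad\inf_{t^2\ge a}p(t)>\inf_{t^2\ge a}p^\star(t).$$

Combining the two Theorems with Proposition 2 gives a characterisation.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $r=1$ and $\dim\mathcal T<\infty$. For any $\alpha\in(0,1)$ and $a>0$, the following are equivalent.*

*(i) Condition Q holds.*

*(ii) $\psi_n$ has the uniformly largest power function among unbiased, locally regular tests of level $\alpha$.*

*(iii) $\psi_n$ maximises $\inf_{t^2\ge a}p(t)$ among locally regular tests of level $\alpha$.*

**Remark 3.** The proof of Theorem 2 also applies when $\dim\mathcal T=\infty$, provided Condition Q fails for the projections of $C$ and $w$ onto some finite dimensional subspace of $\mathcal T$. The tests it produces may depend on the parameter value at which the model is localised, as may the competitors in any local power bound. The proof establishes their existence and does not quantify the gain.

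## 4 Examples

Consider Example 1 at $\eta=0$, with the following classes $\mathscr F$:

- (a) the increasing functions of a scalar $\mathsf Z$;
- (b) the step functions of a scalar $\mathsf Z$ with at most $k$ jumps, whose locations are unidentified at $\eta=0$;
- (c) the functions $\mathsf Z^\top\beta$, where $\beta$ has at most $k$ non-zero entries;
- (d) the functions $\operatorname{tr}(\mathsf Z^\top\beta)$ of a matrix $\mathsf Z$, where $\operatorname{rank}\beta\le k$.

In (c) and (d) assume that the entries of $(\mathsf X,\mathsf Z)$ have a non-singular second moment matrix. For scalar $\mathsf X$, let $\beta^\star$ be the coefficient in its linear projection on $\mathsf Z$.

**Corollary 2.** *Condition Q holds in case (a), and in cases (b)–(d) whenever $k\ge2$. If $d=k=1$, it holds in case (c) if and only if $\beta^\star$ has at most one non-zero entry, and in case (d) if and only if $\operatorname{rank}\beta^\star\le2$.*

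In case (b), $\mathcal T$ contains all square integrable functions of $\mathsf Z$, so $\tilde{\mathcal I}=\mathbb E[\operatorname{Var}(\mathsf X\mid\mathsf Z)]$. With two possible thresholds, a locally regular test therefore faces the same power bounds as if $\eta$ were entirely unrestricted.

Case (d) with $k=1$ and $\operatorname{rank}\beta^\star=2$ shows why Condition Q allows the origin to move. Some $2\times2$ minor vanishes on $C$ but not at $w$, so $\delta(0)>0$ by (4) below. The power bounds hold nonetheless.

## 5 Conclusion

The optimality of the efficient C(α) test among locally regular tests does not depend on a linear nuisance tangent set. It suffices that the null likelihood ratios approximately span the constants, the projected-out part of the score and its squared length. For efficient information of rank one and cones in finite dimensional spaces, this condition is exact. I have not established its necessity when $r\ge2$, nor in infinite dimensions beyond the case in Remark 3.

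## A Proofs of the main results

For a bounded measurable $f$ and $x\in\mathbb H$, write $f_x(\omega):=f(\omega+x)$ and $\beta_f(x):=\mathbb E[f\mathcal E(x)]$. The Cameron–Martin formula gives
$$\beta_f(x+x')=\mathbb E[f_x\,\mathcal E(x')].\tag{3}$$
The map $\mathcal E:\mathbb H\to L_2$ is continuous, and real analytic on finite dimensional subspaces. Hence $\beta_f$ may be differentiated under the expectation. In particular $\partial_{x'}\beta_f(x)=\mathbb E[f_x\Delta x']$, so $\beta_f$ is Lipschitz. Below, $K$ denotes a constant which may change from line to line.

**Proof of Lemma 1.** Choose $h_j\in\operatorname{lin}H$ with $\|x-[h_j]\|\le1/j$. Let $j_n\to\infty$ so slowly that
$$\max_{j\le j_n}\big|\,\|\Delta_n(h_{j_n}-h_j)\|-\|h_{j_n}-h_j\|\,\big|\to0 .$$
Then $\xi_n:=\Delta_nh_{j_n}$ satisfies $\limsup_n\|\xi_n-\Delta_nh_j\|\le1/j$ for each $j$. By the triangle inequality it represents $x$.

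Any representing sequence can be approximated in $L_2(P_n)$ in this way. By linearity and the Cramér–Wold Theorem, the finite dimensional laws of $\Delta_n$ converge to those of $\Delta$. Hence $(\xi_n,\Delta_nh)\rightsquigarrow(\Delta x_1,\dots,\Delta x_k,\Delta[h])$ under $P_n$. Apply Le Cam's third Lemma. ∎

**Proof of Lemma 2.** The variables $e^{L_n(h)}$ have means at most one and converge jointly in law to the $\mathcal E([h])$, which have mean one. They are therefore uniformly integrable, and $P_{n,h}\phi_n=P_n[\phi_ne^{L_n(h)}]+o(1)$ for any tests $\phi_n$.

(i) Call the limit $\beta(h)$. For any finite linear combination,
$$\sum_ia_i\beta(h_i)\le\lim_nP_n\Big(\sum_ia_ie^{L_n(h_i)}\Big)^+=\mathbb E\Big(\sum_ia_i\mathcal E([h_i])\Big)^+ .$$
Thus $\mathcal E([h])\mapsto\beta(h)$ defines a linear functional dominated by the sublinear map $\xi\mapsto\mathbb E\xi^+$. Extend it to $L_1$ by the Hahn–Banach Theorem. The extension has the form $\xi\mapsto\mathbb E[\phi\xi]$, and the domination forces $0\le\phi\le1$.

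(ii) Let $\xi_n$ represent $(x_1,\dots,x_k)$. Choose continuous $[0,1]$-valued functions $\phi^j$ of $(\Delta x_1,\dots,\Delta x_k)$ with $\mathbb E|\phi^j-\phi|\le1/j$. If $j_n\to\infty$ slowly enough, $\phi_n:=\phi^{j_n}(\xi_n)$ satisfies $\limsup_nP_n|\phi_n-\phi^j(\xi_n)|\le1/j$ for every $j$. By uniform integrability, $\lim_j\limsup_nP_{n,h}|\phi_n-\phi^j(\xi_n)|=0$. By Lemma 1, $P_{n,h}\phi^j(\xi_n)\to\beta_{\phi^j}([h])$, and this tends to $\beta_\phi([h])$ as $j\to\infty$. ∎

**Proof of Proposition 1.** By Lemma 2 there is a limit test $\phi$ with $\beta_\phi([\tau,b])=\pi(\tau)$ on $H$. As $B$ is a cone, $s\mapsto\beta_\phi([\tau,sb])$ is constant for $s\ge0$. Differentiating at zero and taking closed spans gives $\mathbb E[\phi_{[\tau,0]}\Delta x]=0$ for all $x\in\mathcal T$.

The derivative of $\pi$ in a direction $\tau'$ is therefore $\mathbb E[\phi_{[\tau,0]}\,\Delta\Pi^\perp[\tau',0]]$. It vanishes for $\tau'\in\ker\tilde{\mathcal I}$. Hence $\pi(\tau)=p(t)$, with $\nabla p(t)=\mathbb E[\phi_{v(t)}Y]$.

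If $p$ takes the value 0 or 1, then $\phi$ is almost surely constant and the bound is trivial. Otherwise the Neyman–Pearson Lemma gives $|\nabla p|\le\varphi(\Phi^{-1}(p))$. Thus $\Phi^{-1}\circ p$ is 1-Lipschitz. ∎

**Proof of Proposition 2.** Since $\langle\tilde\ell_i,[\tau,b]\rangle=(\tilde{\mathcal I}\tau)_i$, Lemma 1 gives $g_n\rightsquigarrow\mathcal N(\tilde{\mathcal I}\tau,\tilde{\mathcal I})$ under $P_{n,h}$. By contiguity and Slutsky's Theorem, the statistic converges in law to $\chi^2_r(\tau^\top\tilde{\mathcal I}\tau)$, and $\hat r_n=r$ with probability approaching one. ∎

**Proof of Proposition 3.** (i) For $x\in C$ and $s\ge0$, $\mathcal E(sx)\in\mathcal L_0$. Its value and first two derivatives at $s=0$ are $1$, $\Delta x$ and $(\Delta x)^2-\|x\|^2$, so these lie in $\mathcal L_0$. Since $C$ has dense span in $\mathcal T$, each $S_j\in\mathcal L_0$. The map $x\otimes x\mapsto(\Delta x)^2-\|x\|^2$ multiplies inner products by 2, so it extends to a bounded linear map. Hence $|S|^2-\mathbb E|S|^2\in\mathcal L_0$.

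(ii) For $x,x'\in A$,
$$x\otimes x'+x'\otimes x=(x+x')\otimes(x+x')-x\otimes x-x'\otimes x' .$$
The closed span in (i) therefore contains $y\otimes y$ for every $y\in\operatorname{lin}A$, and so for every $y\in\mathcal T$. For convex $B$ take $A=C$.

(iii) Sufficiency follows from (i) by finite dimensional duality. For necessity, identify $\mathcal T$ with $\mathbb R^m$, so that $\Delta\zeta=\zeta^\top Z$ with $Z$ standard normal. For smooth $G$ on $\mathbb R^m$ put
$$|G|_w:=\max\{|G(0)|,\ |\partial_wG(0)|,\ |\partial_w^2G(0)|\}.$$
Let $G$ be a polynomial of degree at most $N$, and let $|G|$ be its largest absolute coefficient. Replacing monomials by Hermite polynomials gives a polynomial $k$ with $\mathbb E[k(Z)\mathcal E(\zeta)]=G(\zeta)$ and $\|k(Z)\|\le K|G|$. If $G$ vanishes on $C-z$, then $k(Z)\perp\mathcal L_z$. The three quantities in $|G|_w$ are the absolute inner products of $k(Z)$ with $1$, $S$ and $S^2-|w|^2$. Therefore
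$$|G|_w\le K\,|G|\,\delta(z),\tag{4}$$
where $K$ depends only on $N$, $m$ and $w$.

Suppose a quadratic form $q$ vanishes on $C$, that $q(w)\ne0$, and that $\delta(z_n)\to0$. Let $V_1,\dots,V_l$ be the linear spans of the convex cones forming $C$. Then $q$ vanishes on each $V_i$. Put $d_i:=\operatorname{dist}(\cdot,V_i)$. Along a subsequence, $d_i(z_n)$ is bounded for $i$ in some set $J$ and tends to infinity for $i\notin J$.

Let $V:=\bigcap_{i\in J}V_i$, with $V=\mathbb R^m$ if $J$ is empty. As $\sum_{i\in J}d_i$ is a norm on $\mathbb R^m/V$, along a further subsequence there are $y_n\to y$ with $z_n-y_n\in V$. The polynomials
$$G_n(\zeta):=q(y_n+\zeta)\prod_{i\notin J}\frac{d_i(z_n+\zeta)^2}{d_i(z_n)^2}$$
vanish on $C-z_n$ and converge coefficientwise to $q(y+\cdot)$. The second derivative of this limit along $w$ is $2q(w)\ne0$, which contradicts (4). ∎

**Proof of Theorem 1.** Write $c=c_r$. Let $\phi$ be the limit test of $\phi_n$, let $\psi:=\mathbf 1\{|Y|^2>c\}$, and put $f:=\phi-\psi$ and $D:=p-p^\star$. By Proposition 1, $\beta_f(v(t)+x)=D(t)$ for all $x\in C$. Shifts by $z\in\mathcal T$ leave $Y$ unchanged, so
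$$|f_z|\le1,\qquad f_z\cdot(|Y|^2-c)\le0\quad\text{a.s.}\tag{5}$$

By (3), the variable $f_{z+v(t)}-D(t)$ is orthogonal to $\mathcal E(x-z)$ for every $x\in C$, and hence to $\mathcal L_z$. It is bounded by 2. Again by (3),
$$\beta_{f_z}(v(t)+w(s))-D(t)=\mathbb E\big[(f_{z+v(t)}-D(t))\,\mathcal E(w(s))\big].\tag{6}$$
At $s=0$, the value, gradient and Laplacian of $s\mapsto\mathcal E(w(s))$ are $1$, $S$ and $|S|^2-\mathbb E|S|^2$. The value, gradient and Laplacian of (6) at $s=0$ are therefore bounded by $K\delta(z)$.

Choose $z_k$ with $\delta(z_k)\to0$. Along a subsequence, $f_{z_k}$ converges weakly in $L_2$ to some $f^*$, which also satisfies (5). Every directional derivative of $\beta_{f_{z_k}}$, of any order and at any point, is the inner product of $f_{z_k}$ with a fixed element of $L_2$. It therefore converges to the corresponding derivative of $\beta_{f^*}$. Define
$$U(t,s):=e^{|t|^2/2}\beta_{f^*}(e(t)+w(s))=\mathbb E\big[f^*e^{t^\top Y}\mathcal E(w(s))\big].$$
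Since $v(t)=e(t)+w(t)$, passing to the limit in (6) yields
$$U(t,t)=u(t),\qquad(\nabla_sU)(t,t)=0,\qquad(\nabla_s^2U)(t,t)=0\qquad\text{for all }t .$$
Taking the divergence of the second identity and using the third shows that $\sum_j\partial_{t_j}\partial_{s_j}U=0$ on the diagonal. The chain rule then gives $\nabla^2u(t)=(\nabla^2_tU)(t,t)$. By (5),
$$\nabla^2u(t)-c\,u(t)=\mathbb E\big[f^*(|Y|^2-c)\,e^{t^\top Y}\mathcal E(w(t))\big]\le0,\tag{7}$$
which is (1). Note also that $u(0)=p(0)-\alpha\le0$.

(i) Let $k(t):=\exp(\sqrt c\,t_1)$, so that $\nabla^2k=ck$. Let a bar denote the average over the sphere of radius $\rho$. Since $\overline{\nabla^2u}=\rho^{1-r}(\rho^{r-1}\bar u')'$,
$$\big[\rho^{r-1}(\bar k\bar u'-\bar u\bar k')\big]'=\rho^{r-1}\,\bar k\ \overline{(\nabla^2u-cu)}\le0 .\tag{8}$$
The term in square brackets vanishes at $\rho=0$, so $\bar u/\bar k$ is non-increasing. Thus $\bar u(\rho)\le\bar k(\rho)u(0)\le0$. This is the bound on averages, and (2) follows from it.

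(ii) Here $u'(0)=0$. Variation of constants gives, for $t$ of either sign,
$$u(t)=u(0)\cosh(\sqrt c\,t)+\int_0^t\frac{\sinh(\sqrt c\,(t-s))}{\sqrt c}\,(u''-cu)(s)\,ds\le0 .$$

(iii) Take $z_k=0$, so that $f^*=f$. If $\bar u(\sqrt a)=0$, then $\bar u=0$ on $[0,\sqrt a]$. By (8) and continuity, equality holds in (7) at $t=0$. By (5) this forces $f=0$ almost surely. ∎

**Proof of Proposition 4.** For either claim, pass to a subsequence attaining the limit superior. As $[0,1]^H$ is compact, $P_{n,h}\phi_n$ converges for all $h$ along a subnet. By Lemma 2 the limit is $\beta([h])$, where $\beta=\beta_\phi$ for a limit test $\phi$.

Let $C_0:=\{[0,b]:b\in B\}$. By convexity, $C_0-C_0$ is dense in $\mathcal T$. For $z\in\mathcal T$, the map $t\mapsto\beta(z+e(t))$ is the power function of the test $\mathbb E[\phi_z\mid Y]$ in the model $Y\sim\mathcal N(t,I_r)$. Theorem 1 applies to this model, which has no nuisance parameter.

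For the first claim, choose $x_j,x_j'\in C_0$ with $\|w_j-(x_j-x_j')\|\le\varepsilon$. Put $z:=\sqrt a\sum_j(x_j+x_j')\in C_0$, so that $\beta(z)\le\alpha$. For $|t|^2=a$, the point $x(t):=z-\sum_jt_j(x_j-x_j')$ lies in $C_0$, and $v(t)+x(t)$ is within $K\varepsilon$ of $z+e(t)$. By Theorem 1(i), $\beta(z+e(t))\le\mathrm P(\chi^2_r(a)>c_r)$ for some such $t$. Since $\beta$ is Lipschitz, the claim follows as $\varepsilon\to0$.

For the second claim, continuity and unbiasedness give $\beta=\alpha$ and $\partial_{v(1)}\beta=0$ on $C_0$. For $x,x'\in C_0$, both identities hold at $sx+s'x'$ for $s,s'\ge0$. By analyticity they hold for all real $s,s'$, and by continuity they hold on $\mathcal T$. It follows that $\partial_w\beta=0$, and hence $\partial_{e(1)}\beta=0$, on $\mathcal T$. Theorem 1(ii) now gives $\beta(z+e(t))\le p^\star(t)$ for all $z\in\mathcal T$. Every $[h]$ has this form. ∎

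**Proof of Corollary 2.** Here $[\tau,b]$ may be identified with $\mathsf X^\top\tau+b(\mathsf Z)\in L_2$. Case (a) is convex. If $k\ge2$, apply Proposition 3(ii), with $A$ the corresponding class for $k=1$.

Now let $d=k=1$. In (c) and (d), $r=1$ and $w$ is a non-zero multiple of $\beta^\star$. In (c), the quadratic forms which vanish on $C$ are spanned by the $x_ix_j$ with $i\ne j$, and Proposition 3(iii) applies.

In (d), suppose first that $w=a_1b_1^\top+a_2b_2^\top$. Put $z:=Na_1b_2^\top$ and $x:=a_2b_1^\top$. For every $s$,
$$z+sw+s^2x/N=(Na_1+sa_2)(b_2+sb_1/N)^\top\in C .$$
Differentiating $\mathcal E(sw+s^2x/N)$ at $s=0$ shows that $1$, $S$ and $S^2+2\Delta x/N$ lie in $\mathcal L_z$. Thus $\delta(z)\to0$ as $N\to\infty$.

Suppose next that $\operatorname{rank}w\ge3$. Let $F(x)$ be the vector of $2\times2$ minors of $x$, and let $F(x,x')$ be the associated symmetric bilinear map. The map $z\mapsto F(z,w)$ is injective. To see this, change bases so that $w$ is diagonal with $w_{11}=w_{22}=w_{33}=1$. If $F(z,w)=0$, the minor with rows $i,l$ and columns $j,l$ gives $z_{ij}+w_{ij}z_{ll}=0$ for every $l\le3$ with $l\notin\{i,j\}$. Taking $i=j\le3$ gives $z_{11}=z_{22}=z_{33}=0$, and then $z=0$.

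Each component of $F(z+\cdot)$ vanishes on $C-z$ and has coefficients bounded by $K(|F(z)|+|z|+1)$. By (4),
$$|F(z)|+|F(z,w)|+|F(w)|\le K\,(|F(z)|+|z|+1)\,\delta(z).$$
By injectivity and $F(w)\ne0$, $\delta$ is bounded away from zero. ∎

## B Proof of Theorem 2

The proof perturbs the C(α) test by functions whose expectation vanishes on the model. Generating such functions from analytic functions which vanish on the parameter set is an idea from the theory of similar tests (Wijsman, 1958; Linnik, 1968). The additional difficulty here is that the perturbation must have a prescribed sign, since the C(α) test is not randomised. The recentring in Step 1 below is a concentration-compactness device (cf. Lions, 1984).

Identify $\mathcal T$ with $\mathbb R^m$. In the limit experiment one observes $X=(Y,Z)\sim\mathcal N(\mu,I_{1+m})$, with
$$\mu\in\mathcal M:=\{(t,\ tw+x):t\in\mathbb R,\ x\in C\}.$$
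Put $y_0:=\sqrt{c_1}$ and define functions of $(y,z)$ by
$$\psi:=\mathbf 1\{|y|>y_0\},\qquad\sigma:=1-2\psi,\qquad I:=\mathbf 1\{|y|\le y_0/2\}.$$
Write $\hat f(\mu):=\mathbb Ef(\mu+\xi)$ with $\xi\sim\mathcal N(0,I_{1+m})$. The map $f\mapsto\hat f$ is injective on $L_\infty$. Let $\mathcal Z$ be the set of real $f\in L_\infty(\mathbb R^{1+m})$ with $\hat f=0$ on $\mathcal M$.

I use the following case of Holmgren's uniqueness theorem (Hörmander, 1990, Theorem 8.6.8). If a distribution on $\mathbb R^{1+m}$ solves a homogeneous linear equation with constant coefficients, and vanishes on an open half-space whose boundary is non-characteristic, then it is zero.

**Lemma 3.** *Let $q(t,x)$ be a real polynomial on $\mathbb R\times\mathbb R^m$ of degree $j\le2$, in which $t^j$ has a non-zero coefficient. Let $\nu$ be a signed Radon measure with $q(\partial_y,\partial_z)\nu=0$. If $\nu\ge0$ on $\{|y|<y_0\}$ and $\nu\le0$ on $\{|y|>y_0\}$, then $\nu=0$ on $\{|y|<y_0\}$.*

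**Proof.** Multiplying $q$ by $t^{2-j}$ and a constant, we may assume
$$q(t,x)=(t+a_0+a^\top x)^2-D(x),\qquad\deg D\le2 .$$
Then $\nu_1(y,z):=e^{a_0y}\nu(y,z+ay)$ has the same sign pattern as $\nu$ and satisfies
$$\partial_y^2\nu_1=D(\partial_z)\nu_1.\tag{9}$$
Let $k$ be the convolution of $\nu_1$, in $z$ only, with a non-negative, smooth, compactly supported function. It has the same sign pattern and satisfies (9). All its $z$-derivatives are Radon measures. By (9), $(\nabla^2)^Nk$ is then a Radon measure for every $N$, so $k$ is smooth by elliptic regularity. The sign pattern now forces $k(\pm y_0,\cdot)=0$.

The function $(s,z)\mapsto k(y_0+s,z)+k(y_0-s,z)$ solves (9) and vanishes, with its $s$-derivative, at $s=0$. Its product with $\mathbf 1\{s>0\}$ therefore also solves (9). The hyperplane $s=0$ is non-characteristic, so this product is zero by Holmgren's theorem. Thus $k$ is odd about $y_0$, and in the same way it is odd about $-y_0$. It follows that $k$ has period $4y_0$ in $y$. For $|y|<y_0$,
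$$0\le k(y,z)=k(y+4y_0,z)\le0 .$$
Let the mollifier run through an approximate identity. ∎

**Lemma 4.** *If Condition Q fails, then for every $\kappa\in(0,1)$ there is an $f\in\mathcal Z$ with $\sigma f\ge I-\kappa$.*

**Proof.** Let $\delta_0:=\inf_z\delta(z)>0$, and suppose that no such $f$ exists for some $\kappa$.

*Step 1: separation and recentring.* For each integer $n\ge1$, the set $\{f:I-\kappa\le\sigma f\le n\}$ is convex, weak\* compact and disjoint from the weak\* closed subspace $\mathcal Z$. Hence there is a $g_n\in L_1$ which annihilates $\mathcal Z$ and for which $\int fg_n$ has a positive infimum over this set.

The elements of $L_1$ which annihilate $\mathcal Z$ form the closed span of the $\mathcal N(\mu,I_{1+m})$ densities with $\mu\in\mathcal M$. Since the set is bounded, we may take $g_n$ to be a finite linear combination of these densities. Computing the infimum gives
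$$\int\big[\kappa(\sigma g_n)^++n(\sigma g_n)^-\big]<\int I\,(\sigma g_n)^+ .$$

Let $W$ be the probability density on $\mathbb R^m$ proportional to $(1+|z|)^{-m-1}$, and let $\chi$ be a continuous probability density with compact support. Insert the weight $W(z-z')$ on the left and $\chi(z-z')$ on the right. Integrating over $z'$ recovers the last display, so the weighted inequality holds at some $z'=z_n$. Replace $g_n$ by a suitable positive multiple of $g_n(y,z+z_n)$. It is now a linear combination of normal densities with means $(t,\ tw+x)$, where $x\in C-z_n$, and
$$\int W\big[\kappa(\sigma g_n)^++n(\sigma g_n)^-\big]<1=\int\chi\,I\,(\sigma g_n)^+ .\tag{10}$$

The measures $Wg_n$ are bounded in total variation. Pass to a subsequence along which they converge weak\*, in the dual of $C_0(\mathbb R^{1+m})$, and write the limit as $Wg$. Then $g$ is a tempered signed Radon measure. By (10), $\int W(\sigma g_n)^-\to0$. Also $\chi I$ has compact support in $\{|y|<y_0\}$. Hence
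$$g\ge0\ \text{ and }\ g\ne0\ \text{ on }\{|y|<y_0\},\qquad g\le0\ \text{ on }\{|y|>y_0\}.\tag{11}$$

*Step 2: equations satisfied by $g$.* Put $\varrho:=1/(8(1+|w|^2))$. For an entire function $G$ on $\mathbb C^m$, let
$$\|G\|_*:=\sup_\zeta|G(\zeta)|e^{-\varrho|\zeta|^2},\qquad\tilde G(t,x):=G(x-tw).$$
Then $|\tilde G(\mu)|\le\|G\|_*e^{|\mu|^2/8}$ on $\mathbb C^{1+m}$. If $\|G\|_*<\infty$ and $\lambda\in\mathbb R^{1+m}$, define
$$A(\mu):=\tilde G(\mu)\exp(i\lambda^\top\mu-\mu^\top\mu/4),\qquad f_{G,\lambda}(X):=\mathbb EA(X+i\xi).$$
Since $|A(X+i\xi)|\le\|G\|_*\exp(-|X|^2/8+3|\xi|^2/8+|\lambda||\xi|)$,
$$|f_{G,\lambda}(X)|\le K_\lambda\|G\|_*\,e^{-|X|^2/8}.\tag{12}$$
For an independent copy $\xi'$ of $\xi$, the law of $\xi'+i\xi$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\hat f_{G,\lambda}=A$.

Let $T_\lambda G:=\int f_{G,\lambda}\,dg$. By (12), this linear functional is bounded for $\|\cdot\|_*$. If $G_n$ vanishes on $C-z_n$, then $\int f_{G_n,\lambda}\,g_n=0$. Together with (10) and (12), this shows:

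(∗) If, along a subsequence, $G_n$ vanishes on $C-z_n$ and $\|G_n-G\|_*\to0$ for some $G$ with $\|G\|_*<\infty$, then $T_\lambda G=0$ for all $\lambda$.

*Step 3: equations of order at most two.* Let $\mathcal J$ be the space of real polynomials $q$ on $\mathbb R^m$, of degree at most two, such that $T_\lambda q=0$ for all $\lambda$. Write $q=q_0+q_1+q_2$ for the decomposition into homogeneous parts.

A Gaussian integral shows that $f_{1,\lambda}$ is a non-zero multiple of $\exp(2i\lambda^\top X-|X|^2/2)$. By Gaussian integration by parts, applying $X_j-\partial_j$ to a Schwartz function $f$ multiplies $\hat f$ by $\mu_j$. Hence $f_{q,\lambda}=\tilde q(X-\nabla)f_{1,\lambda}$.

For $q\in\mathcal J$, it follows that the Fourier transform of $e^{-|X|^2/2}\,\tilde q(X+\nabla)g$ vanishes. Thus $\tilde q(X+\nabla)g=0$, or equivalently
$$\tilde q(\nabla)\big(e^{|X|^2/2}g\big)=0 .$$
If $q\ne0$ has degree $j$, the coefficient of $t^j$ in $\tilde q$ is $(-1)^jq_j(w)$. By Lemma 3 and (11), this coefficient is zero.

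So, for each $j$, the linear functional $q\mapsto q_j(w)$ on $\mathcal J$ vanishes whenever $q_i=0$ for all $i>j$. As $\mathcal J$ is finite dimensional,
$$|q_j(w)|\le K\sum_{i>j}|q_i|,\qquad q\in\mathcal J,\quad j=0,1,2.\tag{13}$$

*Step 4: rescaling the cone.* For each $z$, one of $1,S,S^2$ is at distance at least $\delta_0$ from $\mathcal L_z$. Let $k_z$ be its residual from projection on $\mathcal L_z$, scaled to have unit norm. With $Z$ standard normal, put $G_z(\zeta):=\mathbb E[k_ze^{\zeta^\top Z}]$. This function is entire, is real on $\mathbb R^m$ and vanishes on $C-z$. It satisfies
$$|G_z(\zeta)|\le e^{|\zeta|^2},\qquad|G_z|_w\ge\delta_0,\tag{14}$$
where $|\cdot|_w$ is as in the proof of Proposition 3.

Fix $s>0$ with $s^{-2}\le\varrho/2$. Because $C$ is a cone, $G_{z_n/s}(\cdot/s)$ vanishes on $C-z_n$. By Montel's Theorem, a subsequence of $G_{z_n/s}$ converges locally uniformly to some $G^s$ satisfying (14). The growth bound then gives $\|G_{z_n/s}(\cdot/s)-G^s(\cdot/s)\|_*\to0$ along this subsequence. By (∗), $T_\lambda[G^s(\cdot/s)]=0$ for all $\lambda$.

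Let $R^s$ be the second order Taylor polynomial of $G^s$ at zero. Then $|R^s|_w\ge\delta_0$. By Cauchy's estimates, its coefficients are bounded and $|G^s(\zeta)-R^s(\zeta)|\le K|\zeta|^3e^{|\zeta|^2}$, uniformly in $s$. Hence $\|(G^s-R^s)(\cdot/s)\|_*=O(s^{-3})$ as $s\to\infty$, and so
$$T_\lambda[R^s(\cdot/s)]=O(s^{-3})\qquad\text{for each }\lambda .$$

Among polynomials of degree at most two, $\mathcal J$ is the common kernel of finitely many $T_\lambda$. The distance from $R^s(\cdot/s)$ to $\mathcal J$ is therefore $O(s^{-3})$. That is, there are $q^s\in\mathcal J$ with
$$q^s_j=s^{-j}R^s_j+O(s^{-3}),\qquad j=0,1,2 .$$
By (13), $q^s_j(w)=O(s^{-j-1})$. Thus $R_j^s(w)=O(s^{-1})$ for $j=0,1,2$, which contradicts $|R^s|_w\ge\delta_0$. ∎

**Proof of Theorem 2.** Choose a smooth function $\rho\ge0$, not identically zero and supported in $[-y_0/2,y_0/2]$. Scale it so that $f_0(y):=\rho''(y)/\varphi(y)$ satisfies $|f_0|\le I$. If $Y\sim\mathcal N(t,1)$, integration by parts gives
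$$\gamma(t):=\mathbb Ef_0(Y)=t^2e^{-t^2/2}\int\rho(y)e^{ty}\,dy .$$
Since $p^\star$ is smooth and even with $p^\star(0)=\alpha$, the ratio $(p^\star-\alpha)/\gamma$ is bounded on $0<t^2\le a+1$. Choose $\kappa_1\in(0,1)$ such that $\gamma>\kappa_1(p^\star-\alpha)$ on this set.

Let $f_1\in\mathcal Z$ be given by Lemma 4 with $\kappa=\kappa_1\min(\alpha,1-\alpha)$, and put
$$f:=f_0+f_1+\kappa_1(\alpha-\psi).$$
This function is bounded, and $\sigma f\ge-I+(I-\kappa)+\kappa=0$. Hence $\phi:=\psi+\varepsilon f$ takes values in $[0,1]$ for all small $\varepsilon\in(0,1)$. Its power at $(t,\ tw+x)\in\mathcal M$ does not depend on $x$, and equals
$$p(t)=p^\star(t)+\varepsilon\big[\gamma(t)-\kappa_1(p^\star(t)-\alpha)\big].$$
Thus $p(0)=\alpha$, $p\ge\alpha$, and $p>p^\star$ on $0<t^2\le a+1$. For $t^2\ge a+1$ we have $p(t)\ge p^\star(\sqrt{a+1})-\varepsilon$, which exceeds $p^\star(\sqrt a)$ if $\varepsilon$ is small. By continuity, $\inf_{t^2\ge a}p(t)>p^\star(\sqrt a)$. Lemma 2(ii) provides a sequence of tests with this limiting power at every $h\in H$. ∎
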